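# The Learnability of Binary Classification with Improving Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who are rejected by a classifier may change their features, and with them their true label, in order to be accepted. Attias et al. (2025) introduced a PAC model for this situation and asked for a characterization of improper learnability in terms of the concept class and the moves available to the users. We answer this question. If the graph of available moves has bounded degree, learnability is characterized by a new sequence of shattering dimensions, which also bounds the sample complexity from both sides. If every user has finitely many moves, a leave-one-out quantity of finite subproblems determines the minimax risk up to factors of two in the risk and the sample size. For infinite sets of moves, we show that no first-order dimension can provably characterize learnability. Indeed, there is a one-parameter family of linear classifiers in the plane, with semialgebraic moves, whose learnability is independent of the ZFC axioms. Independence also occurs when every user has only countably many moves.

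## 1 Introduction

A classifier that makes decisions about people also tells them what to aim for. An applicant who is refused a loan may pay off a debt and apply again, and may really have become more creditworthy by doing so. The bank should then judge its classifier on the applicants as they are after responding to it.

Fokkema, Garreau and van Erven (2023) call such users *compliant*, as opposed to *defiant* users, whose labels do not change. They showed that even compliant users can increase the risk. The loss of a user who moves is determined by the class uncertainty at their destination, and recourse tends to send users where this uncertainty is largest. They also showed that the decision maker can compensate by shrinking the region it accepts.

The same mechanism operates without label noise when the classifier is learned from data, because a destination may then be uncertain merely because the sample says little about it. This is the situation in *PAC learning with improvements* (Attias et al., 2025), where finite VC dimension is neither necessary nor sufficient for learning. Attias et al. left open the problem of "characterizing improper PAC learnability with improvements in terms of the concept class and the improvement sets available to the agents".

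**Main Contributions.** We resolve this problem in the realizable, distribution-free setting, which is described in Section 2. There we also turn uncertainty at the destination into a sequence of combinatorial dimensions $d_m$. In Section 3 we show that, for improvement graphs of bounded degree, a problem is learnable if and only if every $d_m$ is finite. The learner compensates for the movement of users by shrinking its accepted region in layers. Section 4 gives a leave-one-out characterization for arbitrary finite improvement sets. In Section 5 we show that finiteness is essential, by constructing two problems whose learnability is independent of ZFC. One consists of linear classifiers in the plane, and the other has countable improvement sets.

**Compliance Is Harder to Characterize.** For defiant users, learning is governed by the VC dimension of an induced class (Zhang and Conitzer, 2021; Sundaram et al., 2021), which is finite for every semialgebraic problem (Filmus et al., 2026). For compliant users, the usual axioms of mathematics cannot decide the learnability of a specific semialgebraic problem.

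### 1.1 Further Related Work

**Learning with Improvements.** Sharma and Sun (2025) characterize the classes that are *properly* learnable for *every* choice of improvement sets. For improper learning with Euclidean balls, they give a sufficient condition on the data distribution. Neither result decides distribution-free learnability for a given class and given improvement sets. Ashkezari and Ben-David (2026) characterize online learnability when the learner sees each user before choosing a classifier. In the PAC model one classifier must serve everyone, so a destination that is opened for one user may attract others.

**Dimensions and Compression.** The closest work in technique is that of Hanneke et al. (2026) on learning with multiple correct answers. They also shatter families of incompatible requirements, use intersections of hypotheses to handle unobserved labels, and prove limits on characterizations by dimensions. In their model, predictions at different inputs can be chosen separately, whereas ours interact along paths in the improvement graph. Our Lemma 7, like their transductive rule, is a counting argument of the kind introduced by Alon et al. (2021). We combine it with the standard route from boosting to compression (David et al., 2016), and with a pessimistic choice of several consistent concepts similar to that of Goldwasser et al. (2020). Section 4 adapts known one-inclusion and compactness methods (Daniely and Shalev-Shwartz, 2014; Montasser et al., 2022; Asilis et al., 2024).

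**Undecidable Learnability.** Ben-David et al. (2019) found the first learning problem that is independent of ZFC, and Lemma 8 is their construction. Ben-David, Mansouri and Mehrotra (2026) obtain independence at VC dimension two for deterministic proper learning from positive examples. Both results restrict the output of the learner. Our learners may output any classifier, and may be randomized. Our lower bounds use a relative of the symmetry axioms of Freiling (1986), whose consistency follows by the random real argument familiar from strong Fubini theorems (Shipman, 1990).

## 2 Framework and Main Definitions

### 2.1 General Framework

We identify a classifier $h:\mathcal X\to\{-1,+1\}$ with the set of points it accepts. A *problem* consists of a nonempty class $\mathcal H$ of classifiers, called concepts, and an improvement set $\Delta(x)\subseteq\mathcal X$ for each user $x$. We take $x\in\Delta(x)$ without loss of generality.

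A user who is accepted by $h$, or who cannot reach $h$, stays in place. Every other user moves to a point of $h\cap\Delta(x)$. As in Attias et al. (2025), the loss $\ell(h,f,x)$ is $1$ if $h$ and the target $f$ disagree at some possible final position of $x$, and $0$ otherwise. The risk is

$$R_{P,f}(h)=\mathbb E_{X\sim P}[\ell(h,f,X)].$$

A learner receives $n$ independent points from $P$, labeled by $f\in\mathcal H$, and a random seed. It may output any classifier $h$. The minimax risk and the sample complexity are

$$\varepsilon_n=\inf_{\text{learners}}\ \sup_{P,\ f\in\mathcal H}\ \mathbb E[R_{P,f}(h)],\qquad n(\varepsilon)=\min\{n:\varepsilon_n\le\varepsilon\}.$$

The problem is *learnable* if $\varepsilon_n\to0$. By Markov's inequality, this is equivalent to the usual $(\varepsilon,\delta)$ definition.

Since $h$ and $\Delta$ are arbitrary, we let $P$ range over countably supported distributions. We require the events $\{h\cap A\neq\emptyset\}$ to be measurable in the seed for countable $A$ and, in the planar problem of Section 5, for Borel $A$.

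### 2.2 Constraints, Conflicts and Dimensions

There are three ways to make an error on a user $x$. Accordingly, we associate three kinds of *constraints* with $x$:

| Constraint | Range of $z$ | Satisfied by $h$ if |
|---|---|---|
| $(x,+1,*)$ | | $h\cap\Delta(x)\ne\emptyset$ |
| $(x,-1,z)$ | $z\in\Delta(x)$ | $z\notin h$ |
| $(x,+1,z)$ | $z\in\Delta(x)\setminus\{x\}$ | $z\in h$ implies $x\in h$ |

A constraint $(x,y,z)$ is *active* for $f$ if $f(x)=y$, and either $z=*$ or $f(z)=-1$. Comparing with the definition of the loss gives

$$\ell(h,f,x)=1\iff h\text{ violates a constraint of }x\text{ that is active for }f. \tag{1}$$

A *conflict* is a finite set of constraints that no classifier satisfies, and that is minimal with this property. Every conflict has at least two elements.

An example reveals the label of $x$, but not the label of the destination $z$. The learner must therefore guard against several concepts that look the same on the users.

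**Definition 1.** A finite set $Q$ of constraints is *$m$-plausible* if there are $f_1,\dots,f_m\in\mathcal H$ such that, for every $(x,y,z)\in Q$, we have $f_1(x)=\dots=f_m(x)=y$ and the constraint is active for at least one $f_j$.

A sequence of conflicts $C_1,\dots,C_d$, each of size at most $m$, is *$m$-shattered* if $\{c_1,\dots,c_d\}$ is $m$-plausible for every choice of $c_i\in C_i$. The *improvement dimension* $d_m$ is the supremum of the lengths of $m$-shattered sequences.

Repetitions are allowed among the $f_j$ and among the $C_i$. If nobody can move, then the conflicts are the pairs $\{(x,+1,*),(x,-1,x)\}$, and $d_m$ is the VC dimension for every $m\ge2$.

## 3 Characterization for Graphs of Bounded Degree

We say that $\Delta$ has *degree at most $k$* if every user can reach at most $k$ points, and every point can be reached by at most $k$ users. This includes the undirected graphs of bounded degree studied in earlier work. The proofs for this section are in Appendix A.

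**Theorem 2 (Improvement Dimensions Characterize Learnability).**

(a) *For every problem and every $m$ with $1\le d_m\le\infty$,*
$$\varepsilon_n\ge\frac1{m^2}\Big(1-\frac n{d_m}\Big).$$
*In particular, $n(\varepsilon)\ge d_m/2$ whenever $\varepsilon\le 1/(2m^2)$.*

(b) *Suppose that $\Delta$ has degree at most $k$. Let $\varepsilon\in(0,1)$, $m=k(\lceil9/\varepsilon\rceil+1)+1$ and $D=d_m+1$. If $D<\infty$, then a deterministic learner has expected risk at most $\varepsilon$ with*
$$O\big(m^6D\log^3(mD)\big)$$
*examples, where the implied constant is absolute.*

*Hence a problem of bounded degree is learnable if and only if $d_m<\infty$ for all $m$.*

The learner in (b) first regards a destination as unsafe if any of $m$ suitably chosen consistent concepts rejects it. It then extends the resulting constraints to unseen users without creating a small conflict. Finally, it removes the unsafe destinations from its accepted region. This displaces positive users, who may now move to other unsafe points, so those have to be removed as well. The learner stops this process at a layer that contains few users.

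### 3.1 Example with Arbitrarily Slow Rates

Without improvements, every learnable class has $\varepsilon_n=O(1/n)$. The next result shows why we need a sequence of dimensions.

**Proposition 3.** *For all positive integers $M_1,M_2,\dots$ there is a learnable problem of degree at most $3$ with $d_{q+3}\ge M_q$ for every $q\ge1$.*

By Theorem 2(a), the sample complexity of a learnable problem can therefore grow arbitrarily fast in $1/\varepsilon$.

## 4 Characterization for Finite Improvement Sets

We now drop the bound on the degree. A *row* of width $n$ is a tuple $(f,x_1,\dots,x_n)\in\mathcal H\times\mathcal X^n$, and a *table* is a nonempty finite list of rows. A *rule* $A$ maps labeled samples of size $n-1$ to classifiers. Its loss on a row is

$$\frac1n\sum_{i=1}^n\ell\big(A(S_{-i}),f,x_i\big),\qquad\text{where } S_{-i}=\big((x_j,f(x_j))\big)_{j\ne i}.$$

The *density* of a table is the smallest average loss that a rule can have on its rows. Let $\rho_n$ be the supremum of the densities of tables of width $n$. For finite improvement sets, a density involves only finitely many points and concepts.

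**Theorem 4 (Finite Improvement Sets).** *If every $\Delta(x)$ is finite, then for all $n\ge2$,*
$$\varepsilon_{n-1}\le\rho_n\le2\varepsilon_{\lfloor n/2\rfloor}.$$
*In particular, the problem is learnable if and only if $\rho_n\to0$.*

Thus, as long as the improvement sets are finite, every obstruction to learning is visible in finite tables. The proof is in Appendix B.

## 5 Undecidability for Infinite Improvement Sets

We first describe two problems, and then state the result and discuss its consequences. We write $\lambda$ for Lebesgue measure. The proofs are in Appendix C.

### 5.1 The Planar Problem

Let $\mathcal X=\mathbb R^2$. The concepts are the open halfplanes above the tangents to a parabola:

$$f_t=\{(u,v):v>2tu-t^2\},\qquad t\in[0,4].$$

For $x,r\in[0,1]$, put $z(x,r)=\big(x+2r,\ (x+2r)^2-r^2\big)$. The user $a_x=z(x,0)$ on the parabola can move along a curve: $\Delta(a_x)=\{z(x,r):r\in[0,1]\}$. All other users can move anywhere. Completing the square gives

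$$z(x,r)\notin f_t\iff t\in[x+r,\ x+3r]. \tag{2}$$

The point $p=(0,1)$ is always positive, and $o=(0,-16)$ is always negative.

### 5.2 The Problem with Countable Improvement Sets

Let $\mathcal W$ consist of the nonempty finite unions $W$ of open intervals with rational endpoints such that $\lambda(W)\le1$. Define the countable set

$$Z=\{(W,j):W\in\mathcal W,\ j\in\mathbb N,\ 1\le j\le1/\lambda(W)\}.$$

The domain is the disjoint union of $[0,1]$, $Z$ and $\{o,p\}$. For $x\in[0,1]$, let $\Delta(x)=\{x\}\cup\{(W,j)\in Z:x\in W\}$. Every other user has improvement set $Z\cup\{o,p\}$.

The concepts are the sets $A\cup\{p\}\cup(Z\setminus T)$, where $A\subseteq[0,1]$ is finite and $T\subseteq Z$ contains at most one pair $(W,j)$ for each $W$.

### 5.3 Independence

**Theorem 5 (Learnability Is Independent of ZFC).**

(a) *Under the continuum hypothesis (CH), both problems are learnable. The planar problem has $\varepsilon_n\le3/n$, and the second problem is learnable deterministically.*

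(b) *After adding $\aleph_\omega$ random reals to any model of ZFC, both problems have $\varepsilon_n\ge1/100$ for every $n$.*

*Hence, if ZFC is consistent, it neither proves nor refutes the learnability of either problem.*

In both problems, any finite group of users can be offered destinations that are very likely to be positive. But destinations that serve a set of users of substantial Lebesgue measure are likely to include a negative point, and the user $o$ will move there. Learning therefore requires guessing, from the sample, a set of small measure that contains the next user. Whether this is possible depends on set theory.

### 5.4 Discussion

View a problem as a structure with two sorts, points and concepts, and two relations, $x\in f$ and $z\in\Delta(x)$. Call a sequence of dimensions $D_1,D_2,\dots$ *first-order* if "$D_m\ge d$" is expressed by a first-order sentence about this structure that can be computed from $m$ and $d$. Examples are the VC and Littlestone dimensions, the strategic VC dimension, and our $d_m$.

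**Corollary 6 (No General Dimension).** *If ZFC is consistent, there is no first-order sequence of dimensions for which ZFC proves that a problem is learnable if and only if all its dimensions are finite. This holds even if the claim is restricted to semialgebraic problems with linear concepts in the plane.*

The learners in Theorem 5(a) use a well-ordering of the reals, a feature that Hart (2019) pointed out in the example of Ben-David et al. (2019). Requiring learners to be measurable in the sample does not restore a characterization by dimensions, as we show in Appendix C.4.

## 6 Conclusion

We characterized improper learnability with improvements by shattering dimensions for graphs of bounded degree, and by the density of finite tables for all finite improvement sets. For general improvement sets, we showed that no first-order dimension can provably do so. The difficulty throughout is that the loss depends on labels at destinations, which the sample need not reveal.

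We have not optimized the dependence on $m$ in Theorem 2, and our learners are not computationally efficient. We also do not know whether the density in Theorem 4 can be replaced by a shattering condition. It would further be interesting to study label noise, and users who always choose a cheapest destination.

## A Proofs for Section 3

### A.1 Proof of Theorem 2(a)

Let $C_1,\dots,C_d$ be $m$-shattered. Draw $c_i=(x_i,y_i,z_i)\in C_i$ uniformly and independently, and take witnesses $f_1,\dots,f_m$ for the plausibility of $\{c_1,\dots,c_d\}$. Let $P$ be uniform on the list $x_1,\dots,x_d$. Let the target be $f_J$, where $J$ is an independent uniform element of $[m]$.

Generate the sample and the test user from independent uniform indices in $[d]$. With probability at least $1-n/d$, the test index $I$ does not occur in the sample. Condition on such indices. The labeled sample depends only on the constraints at the sampled indices, so $h$ is independent of $c_I$. Since $h$ violates some member of $C_I$, it violates $c_I$ with probability at least $1/m$.

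The sample does not depend on $J$. So, given $h$ and all the $c_i$, the constraint $c_I$ is active for $f_J$ with probability at least $1/m$. By (1), the average risk is at least $(1-n/d)/m^2$. ∎

### A.2 Excluding One Constraint from Every Conflict

Assume the setting of Theorem 2(b), and let $\mathcal C$ be the family of conflicts of size at most $m$. All ties below are broken in a fixed way.

We first count conflicts. Each user has at most $2k$ constraints. Call two constraints adjacent if the improvement sets of their users intersect. Each constraint then has at most $2k^3$ neighbors, including itself. A conflict is connected, since otherwise its components could be satisfied separately. Hence every $C\in\mathcal C$ that contains $c$ is the set of vertices of a walk of length $2m$ from $c$. It follows that, for each user $x$, there are at most

$$K=(2k^3)^{2m+1}$$

pairs $(C,c)$ such that $C\in\mathcal C$ and $c\in C$ is a constraint of $x$. Fix an enumeration of these pairs for each $x$.

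Let $t$ be the least positive integer with $t\ge2m^2D\ln(t+1)$, and let $T=\lceil6m\ln(2nK)\rceil$. A *selector* is a map $e$ on $\mathcal C$ with $e(C)\in C$.

**Lemma 7.** *Let $Q$ be an $m$-plausible set of constraints of the users $x_1,\dots,x_n$. There is a selector $e$ with $e(C)\notin Q$ for all $C\in\mathcal C$. It can be reconstructed, by a procedure that does not depend on $Q$, from one of at most $2(t(nK)^t)^T$ descriptions, each of which refers to at most $tT$ of the $x_i$.*

*Proof.* Let $E=\{(C,c):C\in\mathcal C,\ c\in C\cap Q\}$. A member of $E$ is specified by an index in $[n]$ and a number in $[K]$, so $|E|\le nK$. If $E$ is empty, a fixed default selector works. Otherwise, say that $e$ *fails* on $(C,c)$ if $e(C)=c$.

*A weak selector.* Consider a sequence $(C_1,c_1),\dots,(C_t,c_t)$ in $E$. For a finite set of constraints $Q'$ and $1\le j\le t+1$, let $s_j(Q')$ count the sets $I\subseteq\{j,\dots,t\}$ such that $Q'\cup\{c'_i:i\in I\}$ is $m$-plausible for all choices $c'_i\in C_i$. Then $s_1(\emptyset)\le(t+1)^D$. Subsets of plausible sets are plausible, so $s_{j+1}(Q'\cup\{c\})\le s_j(Q')$. Moreover,

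$$\sum_{c\in C_j}s_{j+1}(Q'\cup\{c\})\le(|C_j|-1)\,s_j(Q'). \tag{3}$$

To see this, fix $I\subseteq\{j+1,\dots,t\}$. If some but not all terms on the left count $I$, then $s_j(Q')$ counts $I$. If all terms count $I$, then $s_j(Q')$ counts both $I$ and $I\cup\{j\}$, and $|C_j|\le2(|C_j|-1)$.

In round $j$, select the $c\in C_j$ that minimizes $s_{j+1}(\{c_1,\dots,c_{j-1},c\})$. The potential $s_j(\{c_1,\dots,c_{j-1}\})$ never increases, and it ends at $1$ because $Q$ is plausible. By (3), it is multiplied by at most $1-1/m$ whenever the selection equals $c_j$. This therefore happens at most $mD\ln(t+1)\le t/(2m)$ times.

Now draw the $t$ pairs independently from an arbitrary distribution on $E$. In some round $j$, the selection equals $c_j$ with probability at most $1/(2m)$. This remains true for some fixed values of the other $t-1$ pairs. The selection in round $j$ does not use $c_j$, so as a function of $C_j\in\mathcal C$ it is a selector. Thus, for every distribution on $E$, some selector described by $j$ and $t-1$ members of $E$ fails with probability at most $1/(2m)$.

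*Voting.* There are finitely many such selectors. By the minimax theorem, some distribution over them fails on each member of $E$ with probability at most $1/(2m)$. Draw $T$ selectors from it. By the Chernoff bound, at least $T/m$ of them fail on a given pair with probability at most $e^{-T/(6m)}\le1/(2nK)$. So there is a draw for which fewer than $T/m$ fail on each member of $E$.

Let $e(C)$ be their plurality vote. It receives at least $T/|C|\ge T/m$ votes, so $(C,e(C))\notin E$, which means that $e(C)\notin Q$. Its description consists of the descriptions of the $T$ voters. ∎

### A.3 Proof of Theorem 2(b)

Put $L=\lceil9/\varepsilon\rceil$, so that $m=k(L+1)+1$. Let $x_1,\dots,x_n$ be the sample and $f$ the target.

*Step 1: unsafe destinations.* Say that a concept *covers* the pair $(i,z)$, for $z\in\Delta(x_i)$, if it labels $z$ negative. There are at most $kn$ pairs. The learner chooses $f_1,\dots,f_m\in\mathcal H$, all consistent with the sample, that together cover as many pairs as possible. Let $Q$ consist of the constraints of sample users that are active for some $f_j$. This set is $m$-plausible.

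For some $j$, at most $kn/m$ pairs are covered by $f_j$ alone. Replacing $f_j$ by $f$ cannot increase the coverage, so $f$ covers at most $kn/m\le n/L$ pairs that were uncovered. Consequently,

$$\text{for all but at most }n/L\text{ indices }i,\text{ every constraint of }x_i\text{ active for }f\text{ lies in }Q. \tag{4}$$

*Step 2: extension to all users.* Take $e$ from Lemma 7, and let $\mathcal A$ be the set of all constraints outside the range of $e$. Then $Q\subseteq\mathcal A$, and $\mathcal A$ contains no conflict of size at most $m$.

*Step 3: compensation.* Define subsets of $\mathcal X$ by

$$V_0=\{z:(x,-1,z)\in\mathcal A\text{ for some }x\},$$
$$V_j=V_{j-1}\cup\{z:(x,+1,z)\in\mathcal A\text{ for some }x\in V_{j-1}\},$$

and put $h_j=\mathcal X\setminus V_j$ for $1\le j\le L$. We check the three kinds of constraints in $\mathcal A$.

- Each $h_j$ satisfies every $(x,-1,z)\in\mathcal A$, by the definition of $V_0$.
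- Each $h_j$ satisfies every $(x,+1,*)\in\mathcal A$. Indeed, by induction, each $z\in V_j$ is forced to be rejected by at most $j+1$ constraints in $\mathcal A$. If $\Delta(x)\subseteq V_j$, then $\mathcal A$ would contain an unsatisfiable set of at most $1+k(L+1)=m$ constraints, and hence a conflict of size at most $m$.
- If $h_j$ violates $(x,+1,z)\in\mathcal A$, then $x\in V_j$ and $z\notin V_j$. This forces $x\in V_j\setminus V_{j-1}$.

The $L$ layers $V_j\setminus V_{j-1}$ are disjoint, so one of them contains at most $n/L$ sample points, counted with multiplicity. The learner outputs the corresponding $h_j$. By (1) and (4), it incurs loss on at most $2n/L$ sample points.

*Step 4: generalization.* The output is determined by $e$ and $j$. It therefore has one of at most $\Lambda=2L(t(nK)^t)^T$ descriptions. Let invalid descriptions denote the empty classifier, and suppose that $n\ge2tT$.

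Fix a description, and condition on the sample points to which it refers. If the classifier it describes has risk above $8/L$, then the number of losses on the remaining points is binomial with mean at least $4n/L$. This number is at most $2n/L$ with probability at most $e^{-n/(2L)}$. A union bound shows that the expected risk is at most

$$8/L+\Lambda e^{-n/(2L)}.$$

Finally, $t=O(m^2D\ln(mD))$ and $\ln K=O(m\ln m)$, so

$$tT\le\ln\Lambda=O\big(m^3D\ln(mD)\,(\ln n+m\ln m)^2\big).$$

Take $n=\lceil c_0\,m^6D\ln^3(mD)\rceil$ for a sufficiently large absolute constant $c_0$. Since $L\le m$, we get $n\ge2L\ln(L\Lambda)\ge2tT$. The expected risk is then at most $9/L\le\varepsilon$. ∎

### A.4 Proof of Proposition 3

For each $q\ge1$, take $M_q$ disjoint copies of a gadget with points $v_0,\dots,v_q$, $s_1,\dots,s_q$, $w$ and $u$. Let

$$\Delta(v_0)=\{v_0,w\},\qquad\Delta(v_j)=\{v_j,v_{j-1},s_j\}\ \ (j\ge1),\qquad\Delta(u)=\{u,v_q,w\}.$$

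The other points cannot move, so the degree is at most $3$. All concepts accept every $s$-point and reject every $u$-point. One concept $f^\circ$ accepts all $v$-points and rejects all $w$-points. The remaining concepts accept all $w$-points and label the $v$-points arbitrarily.

*Dimensions.* In each gadget, the $q+3$ constraints

$$(v_0,+1,*),\qquad(v_j,+1,v_{j-1})\ \ (1\le j\le q),\qquad(u,-1,v_q),\qquad(u,-1,w)$$

form a conflict. Choose one of them in each of the $M_q$ copies. Two concepts witness plausibility: $f^\circ$, and the concept that accepts all $w$-points and rejects exactly those $v$-points that occur as a third entry of a chosen constraint. Hence $d_{q+3}\ge M_q$.

*Learnability.* If the sample contradicts $f^\circ$, accept exactly the $s$-points and $w$-points. This has risk zero.

Otherwise, fix $q_0$ and accept all $s$-points. In gadgets with $q\le q_0$, also accept the observed $v$-points. In each longer gadget, also accept $v_0,\dots,v_J$, where $J$ is uniform on $\{0,\dots,q-1\}$. There are three sources of loss.

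- The users on which $f\ne f^\circ$, of total mass $a$ say, contribute at most $a(1-a)^n\le1/n$.
- In a short gadget, any other user can incur loss only if unobserved. This contributes at most $M/n$, where $M<\infty$ is the number of points in short gadgets.
- In a long gadget, any other user can incur loss only by being $v_{J+1}$, which has probability at most $1/q_0$.

Thus $\limsup_n\varepsilon_n\le1/q_0$ for every $q_0$. ∎

## B Proof of Theorem 4

*First inequality.* The rules form a product of two-point spaces, which is a compact Hausdorff space $\Omega$. Since the improvement sets are finite, the loss on a row depends on finitely many coordinates and is continuous on $\Omega$.

Fix finitely many rows. Every rational distribution on them is represented by a table. By the minimax theorem, some finitely supported distribution over rules therefore has expected loss at most $\rho_n$ on each of them.

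The regular Borel probability measures on $\Omega$ form a weak-$*$ compact set, and the requirement for each row is closed. So a single measure has expected loss at most $\rho_n$ on every row. The learner draws a rule from this measure and applies it to its $n-1$ examples. By exchangeability, its expected risk is its expected loss on the row $(f,X_1,\dots,X_n)$ with independent $X_i\sim P$. This is at most $\rho_n$.

*Second inequality.* Suppose that a learner has expected risk at most $\varepsilon$ from $q=\lfloor n/2\rfloor$ examples. Define a random rule that runs it on $q$ uniform draws, with replacement, from the $n-1$ given examples.

Fix a row, and let $P$ be uniform on its list of users. Each index $i$ is absent from $q$ uniform draws from $[n]$ with probability at least $1/2$. Conditionally on its absence, the learner's output is distributed as the output of the random rule on $S_{-i}$. So the random rule has expected loss at most $2\varepsilon$ on every row. Averaging over a table shows that its density is at most $2\varepsilon$. ∎

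## C Proofs for Section 5

### C.1 Proof of Theorem 5(a)

**Lemma 8 (Ben-David et al., 2019).** *Under CH, there is a map $F$ from finite subsets of $[0,1]$ to finite supersets with the following property. If $X_1,\dots,X_{n+1}$ are i.i.d. with countable support in $[0,1]\cup\{\bot\}$, and $B=\{X_1,\dots,X_n\}\setminus\{\bot\}$, then*
$$\Pr\big(X_{n+1}\notin F(B)\cup\{\bot\}\big)\le2/(n+1).$$

*Proof.* Well-order $[0,1]$ by $\preceq$ so that each initial segment $\{x:x\preceq a\}$ is countable, and let $\iota_a$ be an injection of this segment into $\mathbb N$. Put

$$F(B)=\bigcup_{a,b\in B,\ b\preceq a}\{x\preceq a:\iota_a(x)\le\iota_a(b)\}.$$

Among the real values of $X_1,\dots,X_{n+1}$, let $a$ be the $\preceq$-largest, and let $b$ maximize $\iota_a$. A real entry that is repeated, or that differs from $a$ and $b$, belongs to $F$ of the remaining real entries. At most two indices are exceptions, and exchangeability finishes the proof. ∎

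In both problems, suppose that $p\in h\subseteq f$. Then the only users who incur loss are positive users that cannot reach $h$.

**Planar problem.** Let $B$ be the set of $x$ for which $a_x$ was observed. Draw $j$ uniformly from $\{1,\dots,n|F(B)|+1\}$, and output

$$h=\{p\}\cup\{z(x,4^{-j}):x\in F(B)\}.$$

For fixed $x$, the intervals $[x+4^{-j},x+3\cdot4^{-j}]$ are disjoint. By (2), at most $|F(B)|$ values of $j$ give $h\not\subseteq f_t$, so this has probability at most $1/n$. Otherwise, only users $a_x$ with $x\notin F(B)$ can incur loss. By Lemma 8, the expected risk is at most $3/n$.

**Countable improvement sets.** Fix $\eta>0$ and a positive integer $b$ with $2^{-b}\le\eta$. Use $n$ examples, followed by $n$ pairs of examples. Let $B$ be the set of positive points of $[0,1]$ among the first $n$. The learner always accepts $\{p\}\cup B$.

Call a pair *useful* if it consists of two distinct positive points of $[0,1]$. If there are at least $b$ useful pairs, the orders within the first $b$ of them give a uniform $j\in[2^b]$ that is independent of $B$. This is von Neumann's method of extracting fair bits. In that case the learner also accepts $(W,j)$, where $W$ is the first member of $\mathcal W$ with $F(B)\subseteq W$ and $\lambda(W)\le2^{-b}$.

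We have $\Pr(h\not\subseteq f)\le\eta$. It remains to bound the mass of positive points of $[0,1]$ that cannot reach $h$. Let $q$ be the total mass of the positive points of $[0,1]$ other than one heaviest such point.

- If $q\le\eta$, the expected mass is at most $\eta+1/n$, because $B\subseteq h$.
- If $q>\eta$, each pair is useful with probability at least $\eta^2$. By Lemma 8, the expected mass is at most $2/(n+1)+\Pr(\mathrm{Bin}(n,\eta^2)<b)$.

For large $n$, the expected risk is thus at most $3\eta$, uniformly in $P$ and $f$. ∎

### C.2 A Symmetry Principle

We use the following statement.

> **(S)** Let $N\ge2$, and let $G$ assign to each $(N-1)$-element subset of $[0,1]$ a relatively open subset of $[0,1]$ of measure at most $1/2$. Then there is an $N$-element set $B\subseteq[0,1]$ such that $x\notin G(B\setminus\{x\})$ for at least $N/2$ elements $x\in B$.

**Lemma 9.** *Statement (S) holds after adding $\aleph_\omega$ random reals.*

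*Proof.* We first recall Kuratowski's free set theorem. Suppose that $|\Gamma|\ge\aleph_N$, and that $J$ assigns a countable set to each $(N-1)$-subset of $\Gamma$. Then some $N$-subset $u$ satisfies $\alpha\notin J(u\setminus\{\alpha\})$ for all $\alpha\in u$. For $N=1$, choose a point outside $J(\emptyset)$. For $N>1$, take $\Gamma'\subseteq\Gamma$ of size $\aleph_{N-1}$. Choose $\alpha$ outside $\Gamma'$ and outside all $J(s)$ with $s\subseteq\Gamma'$, and apply induction on $\Gamma'$ to $s\mapsto J(s\cup\{\alpha\})$.

Let $\kappa=\aleph_\omega$, and let $\mu$ be the product Lebesgue measure on the product $\sigma$-algebra of $[0,1]^\kappa$. The forcing conditions are the sets of positive measure. We use three standard facts (see Kunen, 1984).

- Every measurable real-valued function depends on countably many coordinates.
- Names for reals are represented by measurable functions, and the coordinate maps represent the random reals $r_\alpha$.
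- A condition forces a Borel statement, coded in the ground model, about finitely many such names if and only if the representing functions satisfy it almost everywhere on the condition.

Suppose that a condition $E$ forces $\dot G$ to be a counterexample to (S) for $N$. An open set is coded by the set of rational intervals it contains. So, for each $(N-1)$-subset $s\subseteq\kappa$, the set $\dot G(\{r_\alpha:\alpha\in s\})$ is represented by a measurably coded open set $G_s(\omega)$, whose measure is at most $1/2$ almost everywhere on $E$. Let $J(s)$ be a countable set of coordinates that determines both $G_s$ and $E$.

Take a free set $u$ of size $N$. For $\alpha\in u$, neither $E$ nor $G_{u\setminus\{\alpha\}}$ depends on $\omega_\alpha$. Fubini's theorem gives

$$\mu\big(\{\omega\in E:\omega_\alpha\in G_{u\setminus\{\alpha\}}(\omega)\}\big)\le\mu(E)/2.$$

Hence at most $N/2$ of these $N$ events occur on a subset of $E$ of positive measure. The coordinates are almost surely distinct, so this subset forces $\{r_\alpha:\alpha\in u\}$ to satisfy the conclusion of (S) for $\dot G$. This is a contradiction. ∎

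### C.3 Proof of Theorem 5(b)

Assume (S), and suppose that a learner with $n\ge1$ examples always has expected risk at most $\varepsilon=1/100$. In the second problem, write $a_x=x$ for $x\in[0,1]$.

Put $N=4n$. For $B\subseteq[0,1]$ of size $N-1$ or $N$, let $P_B$ be the distribution with weights proportional to $N$ at $o$ and to $1$ at each $a_x$, $x\in B$. Then $P_B(o)\ge1/2$. For $|B|=N$, conditioning $P_B$ to avoid $a_x$ gives $P_{B\setminus\{x\}}$.

For each problem we will specify a labeling, let $h_B$ be the learner's output on a sample from $P_B$ with that labeling, and associate an open set $O(h)\subseteq\mathbb R$ with each classifier. For $|B|=N-1$, we then put

$$G(B)=\{x\in[0,1]:\Pr(x\in O(h_B))>1/2\}.$$

By Fatou's lemma this probability is lower semicontinuous in $x$, so $G(B)$ is relatively open. By Markov's inequality,

$$\lambda(G(B))\le2\,\mathbb E\big[\lambda(O(h_B)\cap[0,1])\big]. \tag{5}$$

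We will verify two claims.

1. If $|B|=N-1$, then $\lambda(G(B))\le1/2$.
2. Let $|B|=N$, $x\in B$ and $x\notin G(B\setminus\{x\})$. Conditionally on $a_x$ being absent from the sample, $a_x$ incurs loss with probability at least $1/4$.

These claims suffice. Take $B$ from (S). At least $N/2$ users satisfy the hypothesis of the second claim. Each has mass $1/(2N)$, and is absent from the sample with probability at least $1/2$. The expected risk is therefore at least

$$\frac N2\cdot\frac1{2N}\cdot\frac12\cdot\frac14=\frac1{32}>\varepsilon,$$

which is a contradiction.

**Planar problem.** Label $o$ negative and all $a_x$, $x\in B$, positive. By (2), this is the labeling of $f_t$ for every $t\in[0,4]\setminus B$. The user $o$ incurs loss whenever any negative point is accepted. Hence

$$\Pr(h_B\not\subseteq f_t)\le2\varepsilon\qquad\text{for all }t\in[0,4]\setminus B. \tag{6}$$

With both unions over the pairs $(x,r)$ such that $r>0$ and $z(x,r)\in h$, define

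$$U(h)=\bigcup(x+r,\ x+3r),\qquad O(h)=\bigcup(x-r,\ x+5r).$$

Each of these sets is the union of those rational open intervals $I$ for which $h$ meets a certain compact set depending on $I$. Membership in them is therefore jointly measurable in the point and the seed.

If $t\in U(h)$, then $h\not\subseteq f_t$ by (2). Integrating (6) over $t$ gives $\mathbb E[\lambda(U(h_B))]\le8\varepsilon$. Each interval in the definition of $O(h)$ is the threefold concentric enlargement of an interval in $U(h)$. It thus lies in the threefold enlargement of a component of $U(h)$, so $\lambda(O(h))\le3\lambda(U(h))$. By (5), $\lambda(G(B))\le48\varepsilon\le1/2$, which is the first claim.

For the second claim, take any target $f_t$ with $t\notin B$. The conditional output is distributed as $h_{B\setminus\{x\}}$. With probability at least $1/2$ we have $x\notin O(h)$, so that no $z(x,r)$ with $r>0$ is accepted. Applying (6) to $B\setminus\{x\}$ and the concept $f_x$ shows that $a_x$ itself is accepted with probability at most $2\varepsilon$. So the positive user $a_x$ cannot reach $h$ with probability at least $1/2-2\varepsilon\ge1/4$.

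**Countable improvement sets.** Draw the target at random. Let $A$ be a uniformly random subset of $B$. Let $T$ contain one uniformly chosen pair $(W,j)$ for each $W$, independently. The learner's guarantee also holds on average over this target. The sample does not depend on $T$, so $h_B$ is independent of $T$.

Let $O(h)$ be the union of the sets $W$ for which $h$ accepts some $(W,j)$. Each pair $(W,j)$ belongs to $T$ with probability at least $\lambda(W)$. So, for fixed $h$,

$$\Pr(h\cap T\ne\emptyset)\ge1-e^{-\lambda(O(h))}\ge\tfrac12\lambda\big(O(h)\cap[0,1]\big).$$

The user $o$ incurs loss on this event, so $\Pr(h_B\cap T\ne\emptyset)\le2\varepsilon$. By (5), $\lambda(G(B))\le8\varepsilon$, which gives the first claim.

For the second claim, the conditional output is distributed as $h_{B\setminus\{x\}}$, and is independent of the label of $x$. With probability at least $1/2$ we have $x\notin O(h)$, so that $x$ stays in place. Its label is a fair coin flip, so it incurs loss with probability at least $1/4$.

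This proves (b). Since CH can also be forced over any model of ZFC, the independence statement follows. ∎

### C.4 Proof of Corollary 6

The planar problem is definable without parameters in the ordered field of real numbers. By Tarski (1951), an algorithm decides the truth of each sentence "$D_m\ge d$" for this problem. The statement that all $D_m$ are finite is therefore equivalent to an arithmetical statement, whose truth is unchanged by forcing. By Theorem 5, one forcing makes the problem learnable and another makes it unlearnable. So ZFC, if consistent, cannot prove the two properties equivalent. ∎

**Measurable learners.** Suppose that the events $\{h\cap A\ne\emptyset\}$ are required to be jointly measurable in the sample and the seed. For the planar problem, the relation $x\in G(B)$ in Appendix C.3 is then Borel. Fubini's theorem, applied to $N$ independent uniform points, gives the conclusion of (S) for this $G$. So ZFC proves that the planar problem is not learnable by such learners.

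Now interpret the same formulas over the real algebraic numbers. This gives a problem on a countable domain, where Lemma 8 needs no CH and measurability in the sample is automatic. It is learnable by the proof in Appendix C.1. By Tarski's theorem, the two problems satisfy the same first-order sentences. Hence no first-order sequence of dimensions characterizes learnability by measurable learners either.
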